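# A Short Proof of Algorithmic Stability in Regularized Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning (RL), a history-dependent policy is often trained on $N$ sampled tasks and then tested on a new one. Tamar, Soudry, and Zisselman (2022) showed that regularization makes such a policy stable under the removal of a training task. Their main theorem consists of two inequalities, and its proof rests on a convergence analysis of mirror descent. We obtain both inequalities in a few lines from one identity: when only the decisions at a single time step are interpolated, the loss is a parabola. The proof also accounts for a regularization term that the original upper bound omits. Our constant is at least as good as the published one when that constant is read as a bound on the regularized return, which is how the original proof uses it. Read literally, the published constant fails under strong regularization, while ours is asymptotically optimal in the horizon.

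## 1 Introduction

How much can one training task change what an agent learns? If the answer is "very little", then the agent's training loss predicts its loss on new tasks (Bousquet and Elisseeff 2002). For convex losses, this kind of *stability* follows from adding a strongly convex regularizer. The loss of a Markov decision process (MDP), however, is not convex in the policy.

Tamar, Soudry, and Zisselman (2022), henceforth TSZ, overcame this obstacle for Bayesian RL. Their main theorem (Theorem 3, in the numbering of the arXiv version) bounds the excess training loss of the leave-one-out policy from both sides. The lower bound is quadratic in the change of the policy and the upper bound is linear, so together they force the change to be small. To get the lower bound, TSZ construct an MDP over histories, compute its policy gradient, analyze mirror descent on it, and pass to the limit of the iterates.

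Our contribution is a direct proof. With all other decisions held fixed, the loss is a convex quadratic function of the decisions at one time step. We therefore move from the optimal policy to any other policy one time step at a time. Each move traces a parabola, whose leading coefficient gives the lower bound and whose total rise gives the upper bound. The argument invokes no outside result.

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 contains the argument. Section 6 deduces the theorem, compares its constant with the published one, and records consequences. Section 7 concludes. The appendices are not needed for the theorem.

## 2 Related Work

The proof in TSZ adapts the mirror descent analysis of Shani, Efroni, and Mannor (2020). Its final leave-one-out comparison, which we keep, follows Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Charles and Papailiopoulos (2018) had already used quadratic growth in place of strong convexity.

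The closest work is that of O'Donoghue (2022), who showed that in a discounted regularized MDP, the suboptimality of a policy dominates its expected Bregman divergence from the optimum. The entropy case appears in Mei et al. (2020). Our Lemma 1(a) is the finite-horizon Euclidean analogue, and we do not claim that inequality as new.

O'Donoghue does not treat Bayesian RL, but his note gives the shortest earlier route to the theorem that we know. One first builds the history MDP from posteriors. One then derives a regularized performance difference lemma from an occupancy identity (see also Kakade and Langford 2002; Lan 2021), and combines it with the normal-cone condition for the Bellman equation. The upper bound needs a further Lipschitz estimate.

Our proof shares two ideas with that route, telescoping and first-order optimality, but needs none of those constructions. We take the hybrid policies from Ross, Gordon, and Bagnell (2011, Theorem 2.2), who used them, following Ross and Bagnell (2010), to prove an unregularized analogue of Lemma 1(b). We add the interpolation between consecutive hybrids. It yields one identity, valid in each MDP separately, from which both bounds can be read off.

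## 3 Background

We use the model of TSZ. The MDPs $M\in\mathcal M$ share finite state and action sets $S$ and $A$, an initial distribution, and a finite set of cost values in $[0,C_{\max}]$. They differ in their costs $C_M$ and their transitions. The state may be reset periodically, which will play no role.

Decisions are made at times $t=0,\dots,T$. A policy $\pi$ assigns a distribution $\pi(h_t)$ on $A$ to each history $h_t=(s_0,a_0,c_0,\dots,s_t)$. For $\lambda>0$, its regularized loss in $M$ is

$$
\mathcal L^\lambda_M(\pi)=\mathbb E_{\pi;M}\sum_{t=0}^T\Big(C_M(s_t,a_t)+\frac\lambda2\|\pi(h_t)\|_2^2\Big).
$$

TSZ introduce the regularizer as $\|\cdot\|_2$, but their Proposition 3 and the proof of their theorem use $\frac12\|\cdot\|_2^2$, as we do. Dropping the superscript $\lambda$ denotes the unregularized loss.

For a prior $P$ on $\mathcal M$, let $\mathcal L=\mathbb E_{M\sim P}\mathcal L_M$, and let $\pi_{\rm BO}$ minimize $\mathcal L$. The regret of $\pi$ is $\mathcal R_T(\pi)=\mathcal L(\pi)-\mathcal L(\pi_{\rm BO})$.

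## 4 Problem Formulation

Given independent samples $M_1,\dots,M_N$ from $P$, the empirical and leave-one-out losses are

$$
\hat{\mathcal L}^\lambda=\frac1N\sum_{i=1}^N\mathcal L^\lambda_{M_i},
\qquad
\hat{\mathcal L}^{\lambda,\backslash j}=\frac1N\sum_{i\ne j}\mathcal L^\lambda_{M_i}.
$$

Let $\pi^*$ and $\pi^{\backslash j,*}$ be their optimal policies, and write $\hat{\mathbb E}_\pi=\frac1N\sum_i\mathbb E_{\pi;M_i}$.

As in the proof of TSZ, "optimal" means optimal from every history onward, including histories that the policy itself avoids. We use this in the following form.

> **(S)** For any policy and any time $t$, switching to $\pi^*$ from time $t$ onward does not increase $\hat{\mathcal L}^\lambda$.

Let $Q_M(h_t,a)$ be $C_M(s_t,a)$ plus the expected regularized cost of steps $t+1,\dots,T$ in $M$, when $a$ is played after $h_t$ and $\pi^*$ is followed afterwards. Then

$$
0\le Q_M\le (T+1)C_{\max}+T\lambda/2. \tag{1}
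$$

**Remark 1.** Property (S) places no restriction on the problem. The probability of $h_t$ is a product of action probabilities and a factor $w_M(h_t)$ that does not depend on the policy. Since $Q_M(h_t,\cdot)$ involves $\pi^*$ only at later times, we can choose $\pi^*(h_t)$ for $t=T,\dots,0$ to minimize

$$
\sum_i w_{M_i}(h_t)\Big(\langle p,Q_{M_i}(h_t,\cdot)\rangle+\frac\lambda2\|p\|_2^2\Big)
$$

over distributions $p$, taking $p$ uniform if all weights vanish. Overwriting the decisions of any policy with these, at times $T,T-1,\dots,t$ in turn, never increases the loss. This is (S).

## 5 Quadratic Growth, One Time Step at a Time

Define

$$
K=\frac{T+1}{2}\,C_{\max}+\frac{T+2}{4}\,\lambda .
$$

**Lemma 1.** Let $\pi$ be any policy, and let $d_t=\pi(h_t)-\pi^*(h_t)$. Then

(a) $\displaystyle \hat{\mathcal L}^\lambda(\pi)-\hat{\mathcal L}^\lambda(\pi^*)\ge\frac\lambda2\,\hat{\mathbb E}_\pi\sum_{t=0}^T\|d_t\|_2^2$;

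(b) $\displaystyle \big|\mathcal L^\lambda_M(\pi)-\mathcal L^\lambda_M(\pi^*)\big|\le K\,\mathbb E_{\pi;M}\sum_{t=0}^T\|d_t\|_1$ for every $M\in\mathcal M$.

*Proof.* For $\alpha\in[0,1]$, let $\pi_{t,\alpha}$ play $\pi$ before time $t$, play $\pi^*(h_t)+\alpha d_t$ at time $t$, and play $\pi^*$ afterwards. The value of $\alpha$ affects neither the trajectory up to $h_t$ nor its continuation given $(h_t,a_t)$. Expanding the square in the time-$t$ regularizer therefore gives

$$
\mathcal L^\lambda_M(\pi_{t,\alpha})-\mathcal L^\lambda_M(\pi_{t,0})
=\mathbb E_{\pi;M}\Big[\alpha\big\langle d_t,\,Q_M(h_t,\cdot)+\lambda\pi^*(h_t)\big\rangle+\alpha^2\,\frac\lambda2\|d_t\|_2^2\Big]. \tag{2}
$$

Since $\pi_{0,0}=\pi^*$, $\pi_{t,1}=\pi_{t+1,0}$ and $\pi_{T,1}=\pi$, the left sides at $\alpha=1$ sum over $t$ to $\mathcal L^\lambda_M(\pi)-\mathcal L^\lambda_M(\pi^*)$.

(a) Average (2) over $M_1,\dots,M_N$. By (S), the resulting parabola $u\alpha+v\alpha^2$ is nonnegative on $[0,1]$, so $u\ge0$. Its value at $\alpha=1$ is thus at least $v=\frac\lambda2\hat{\mathbb E}_\pi\|d_t\|_2^2$. Sum over $t$.

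(b) At $\alpha=1$, the bracket in (2) equals $\langle d_t,g\rangle$, where $g=Q_M(h_t,\cdot)+\frac\lambda2\big(\pi(h_t)+\pi^*(h_t)\big)$. By (1), the entries of $g$ lie in $[0,2K]$. The entries of $d_t$ sum to zero, so we may subtract $K$ from each entry of $g$, which gives $|\langle d_t,g\rangle|\le K\|d_t\|_1$. Sum over $t$. ∎

## 6 Stability and Generalization for Regularized Bayesian RL

We state the theorem in the notation of TSZ. Let $\mu$ be the law of $h_0$. Let $\mathbf P^\pi_M$ and $\mathbf P^\pi$ be the transition matrices of the history process under $\pi$, in $M$ and in a uniformly drawn training MDP respectively. Their $(T+1)$st powers vanish, so the geometric series gives, for any function $x$ of histories,

$$
\mu^\top(I-\mathbf P_M^\pi)^{-1}x=\mathbb E_{\pi;M}\sum_{t=0}^Tx(h_t),
\qquad
\mu^\top(I-\mathbf P^\pi)^{-1}x=\hat{\mathbb E}_{\pi}\sum_{t=0}^Tx(h_t).
$$

Norms of policies are taken history by history.

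**Theorem 1.** Let $\Delta=\hat{\mathcal L}^\lambda(\pi^{\backslash j,*})-\hat{\mathcal L}^\lambda(\pi^*)$. For every sample, every horizon $T$ and every $\lambda>0$,

$$
\Delta\ge\frac\lambda2\,\mu^\top\big(I-\mathbf P^{\pi^{\backslash j,*}}\big)^{-1}\big\|\pi^{\backslash j,*}-\pi^*\big\|_2^2
$$

and

$$
\Delta\le\frac{K\sqrt{|A|}}{N}\,\mu^\top\big(I-\mathbf P_{M_j}^{\pi^{\backslash j,*}}\big)^{-1}\big\|\pi^{\backslash j,*}-\pi^*\big\|_2 .
$$

*Proof.* The first inequality is Lemma 1(a) with $\pi=\pi^{\backslash j,*}$. This policy minimizes $\hat{\mathcal L}^{\lambda,\backslash j}=\hat{\mathcal L}^\lambda-\frac1N\mathcal L^\lambda_{M_j}$, so

$$
\Delta\le\frac1N\Big(\mathcal L^\lambda_{M_j}(\pi^{\backslash j,*})-\mathcal L^\lambda_{M_j}(\pi^*)\Big).
$$

Now apply Lemma 1(b) and $\|\cdot\|_1\le\sqrt{|A|}\,\|\cdot\|_2$. ∎

### 6.1 Comparison with the Published Constant

The first inequality is exactly that of TSZ. In the second, they have $C_{\max}T$ where we have $K$. Their proof (Lemma 3 of their supplement) uses $C_{\max}T$ as a bound on *regularized* values, so the constant can be read in two ways.

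If it stands for the bound on the regularized return, which is $(T+1)(C_{\max}+\lambda/2)$, then it is at least $K$. Theorem 1 then implies their theorem for all $T$ and $\lambda$.

If it is read literally, Theorem 1 implies their theorem whenever $K\le C_{\max}T$, that is, whenever

$$
\lambda\le \frac{2(T-1)}{T+2}\,C_{\max}. \tag{3}
$$

For $T\ge2$, this includes every $\lambda\le C_{\max}/2$. Beyond that value, the bias term $2\lambda T$ in their regret bounds already exceeds $C_{\max}T$. Some condition like (3) is necessary, as the next result shows. Its proof is in Appendix B.

**Proposition 1.** Fix $C_{\max}=1$, $\lambda>0$ and $T\ge\lceil\lambda\rceil+3$. If the upper bound of Theorem 1 holds with $K'$ in place of $K$ for all problems with these parameters, then

$$
K'\ge\tfrac12\big(1+\tfrac\lambda2\big)\big(T-\lceil\lambda\rceil-2\big).
$$

Here $K\le\frac12(1+\frac\lambda2)(T+2)$, so for fixed $\lambda$ our constant is optimal up to a factor that tends to $1$ as $T\to\infty$. In particular, the literal inequality is true for all large $T$ if $\lambda<2C_{\max}$, and false for all large $T$ if $\lambda>2C_{\max}$.

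**Example 1.** For $C_{\max}=1$, $\lambda=4$ and $T=20$, any valid constant is at least $21$, whereas $C_{\max}T=20$.

### 6.2 Stability and Regret Bounds

To combine the two inequalities, TSZ assume that different MDPs give comparable weight to each history. The proofs for this subsection are in Appendix A.

**Assumption 1.** There is $D<\infty$ such that $P(h_t\mid M;\pi)\le D\,P(h_t\mid M';\pi)$ for all $M,M'\in\mathcal M$, all policies $\pi$ and all histories $h_t$.

**Corollary 1.** Let $\kappa=2(T+1)|A|K^2$. Under Assumption 1, every $M\in\mathcal M$ satisfies

$$
\big|\mathcal L^\lambda_M(\pi^{\backslash j,*})-\mathcal L^\lambda_M(\pi^*)\big|\le\frac{\kappa D}{\lambda N}.
$$

If instead $\mathcal M$ is finite, then in expectation over the sample,

$$
\mathbb E\,\big|\mathcal L^\lambda_{M_j}(\pi^{\backslash j,*})-\mathcal L^\lambda_{M_j}(\pi^*)\big|\le\frac{\kappa|\mathcal M|}{\lambda N}.
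$$

These are uniform stability and pointwise hypothesis stability in the sense of Bousquet and Elisseeff (2002). Compared with the corollaries of TSZ, $D$ replaces $D^2$, and $|\mathcal M|$ replaces $1/P_{\min}$, where $P_{\min}=\min_M P(M)$.

We also have an additional factor $T+1$. TSZ apply Jensen's inequality to $\mu^\top(I-\mathbf P^\pi)^{-1}$ as if it were a probability vector, but its mass is $T+1$. We therefore do not claim their stability constants. Their two regret bounds do hold as printed for $T\ge2$, by a direct argument.

**Proposition 2.** Let $G=(T+1)C_{\max}$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,

$$
\mathcal R_T(\pi^*)\le\frac{\lambda(T+1)}2+DG\sqrt{\frac{(T+1)\ln|A|}{2N}}+2G\sqrt{\frac{\ln(1/\delta)}{2N}}. \tag{4}
$$

If instead $\mathcal M$ is finite, then with probability at least $1-\delta$,

$$
\mathcal R_T(\pi^*)\le\frac{\lambda(T+1)}2+G\sqrt{\frac{|\mathcal M|}{N\delta}}. \tag{5}
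$$

For $T\ge2$, these imply the regret bounds in Corollaries 1 and 2 of TSZ, respectively.

The argument for (5) is essentially that of Rimon, Tamar, and Adler (2022).

## 7 Discussion

The stability theorem needs convexity only in the decisions of one time step. Identity (2) supplies it within each MDP, and the prior enters only when (2) is averaged. This is why no posterior is computed. We close with two remarks.

**Other regularizers:** Lemma 1(a) holds for any regularizer that is $1$-strongly convex in some norm, with that norm on the right side and with (S) imposed for the new loss. The averaged left side $\phi(\alpha)$ of (2) then satisfies $0\le\phi(\alpha)\le\alpha\phi(1)-\frac\lambda2\alpha(1-\alpha)\hat{\mathbb E}_\pi\|d_t\|^2$. It remains to divide by $\alpha$ and let $\alpha\to0$.

**Short horizons:** Proposition 1 determines the best constant only asymptotically. We have not determined exactly which pairs $(T,\lambda)$ outside (3) admit the literal constant $C_{\max}T$.

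## Appendix A: Proofs of the Stability and Regret Bounds

*Proof of Corollary 1.* Take $\pi=\pi^{\backslash j,*}$, and set

$$
X=\hat{\mathbb E}_\pi\sum_t\|d_t\|_2^2,\qquad Y=\sqrt{(T+1)|A|DX}.
$$

Assumption 1 gives $\mathbb E_{\pi;M}\le D\,\hat{\mathbb E}_\pi$ on nonnegative functions of histories. By Cauchy–Schwarz, $\mathbb E_{\pi;M}\sum_t\sqrt{|A|}\,\|d_t\|_2\le Y$ for every $M$. Theorem 1 now gives $\frac\lambda2X\le KY/N$, which rearranges to $KY\le\kappa D/(\lambda N)$. By Lemma 1(b), the change of loss in $M$ is at most $KY$.

For the second claim, the comparison of expectations is needed only for $M=M_j$. It holds with $D=N/n_j$, where $n_j$ counts the occurrences of $M_j$ in the sample. By symmetry, $\mathbb E[N/n_j]=\mathbb E\sum_i1/n_i$. The last sum is the number of distinct sampled MDPs, which is at most $|\mathcal M|$. ∎

The next proof uses two standard inequalities.

- *Hoeffding (1963).* If $Z$ is an average of $N$ independent centered variables, each confined to an interval of length $c$, then $\mathbb Ee^{\eta Z}\le e^{\eta^2c^2/(8N)}$ for all real $\eta$.
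- *McDiarmid (1989).* If a function of $N$ independent variables changes by at most $c/N$ when one variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $c\sqrt{\ln(1/\delta)/(2N)}$.

It also borrows the change of measure from PAC-Bayes theory (McAllester 1999) and the comparison with the uniform policy from Kearns, Mansour, and Ng (1999).

*Proof of Proposition 2.* Optimality of $\pi^*$ gives $\hat{\mathcal L}(\pi^*)\le\hat{\mathcal L}(\pi_{\rm BO})+\lambda(T+1)/2$. Hence $\mathcal R_T(\pi^*)\le\lambda(T+1)/2+\Phi$, where

$$
\Phi=W-(\mathcal L-\hat{\mathcal L})(\pi_{\rm BO}),\qquad W=\sup_\pi\,(\mathcal L-\hat{\mathcal L})(\pi).
$$

Suppose that Assumption 1 holds, and fix $M_0\in\mathcal M$. Applying the assumption to the uniform policy $\pi_u$ gives $w_M\le Dw_{M_0}$, with $w$ as in Remark 1. For a trajectory $\tau=(h_T,a_T)$, define, with $0/0=0$,

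$$
f_M(\tau)=\frac{w_M(h_T)}{w_{M_0}(h_T)}\sum_tC_M(s_t,a_t)\in[0,DG],
\qquad
Z=\mathbb E_{M\sim P}f_M-\frac1N\sum_if_{M_i}.
$$

Then $(\mathcal L-\hat{\mathcal L})(\pi)=\mathbb E_{\pi;M_0}Z(\tau)$. A trajectory is at most $|A|^{T+1}$ times as likely under $\pi$ as under $\pi_u$. For $\eta>0$, Jensen's inequality therefore gives

$$
e^{\eta W}\le|A|^{T+1}\,\mathbb E_{\pi_u;M_0}\,e^{\eta Z(\tau)}.
$$

Take expectations over the sample, and apply Jensen's inequality on the left and Hoeffding's on the right:

$$
\eta\,\mathbb EW\le(T+1)\ln|A|+\frac{\eta^2D^2G^2}{8N}.
$$

Optimizing $\eta$ bounds $\mathbb E\Phi=\mathbb EW$ by the middle term of (4). Replacing one sample changes $\Phi$ by at most $2G/N$, so McDiarmid's inequality yields (4).

For finite $\mathcal M$, let $\hat P$ be the empirical prior. Then $\Phi\le G\|P-\hat P\|_1$ and $\mathbb E\|P-\hat P\|_1^2\le|\mathcal M|\,\mathbb E\|P-\hat P\|_2^2\le|\mathcal M|/N$. Markov's inequality yields (5).

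Finally, let $T\ge2$. With $\kappa_0=2D^2C_{\max}^2T^2|A|$, the two bounds of TSZ are

$$
2\lambda T+\frac{2\kappa_0}{\lambda N}+\Big(\frac{4\kappa_0}\lambda+3C_{\max}T\Big)\sqrt{\frac{\ln(1/\delta)}{2N}}
\quad\text{and}\quad
2\lambda T+\sqrt{\frac{C_{\max}^2T^2}{2N\delta}+\frac{24C_{\max}^3T^3|A|}{\delta\lambda NP_{\min}}}.
$$

In (4), the first term is at most $\lambda T$, and $2G\le3C_{\max}T$. The middle term is at most $4DC_{\max}T\sqrt{T|A|/N}$, which is at most $\lambda T+2\kappa_0/(\lambda N)$ by the AM–GM inequality. This gives their first bound.

If $\lambda\le C_{\max}$, their second bound follows from (5), because $G^2|\mathcal M|\le4C_{\max}^2T^2/P_{\min}$. Otherwise it is immediate, because $\mathcal R_T\le G\le2\lambda T$. ∎

## Appendix B: Lower Bound on the Constant

We prove Proposition 1. The idea is that $M_j$ keeps the agent in a long corridor where it must act deterministically, and so pays the full regularization cost at every step.

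**The MDPs.** Let $m=T-\lceil\lambda\rceil-2\ge1$. Take an even number $n\ge2\lambda$ of actions, split them into halves $A_0$ and $A_1$, and fix an action $a^\circ$. The states are $x_0,\dots,x_m$ and two absorbing states, *free* and *trap*. The agent starts at $x_0$, and no reset occurs within the horizon. The cost is $0$ at $x_0$ and *free*, and $1$ elsewhere.

The MDP $M^\rho$ has the following transitions.

- At $x_0$, actions in $A_0$ lead to *free*. Actions in $A_1$ lead to $x_1$ with probability $\rho$, and otherwise to *free*.
- At $x_t$ with $1\le t\le m$, the action $a^\circ$ leads to $x_{t+1}$ with probability $\rho$, and otherwise to *free*. Here $x_{m+1}$ means *free*. All other actions lead to *trap*.

The sample consists of $M_j=M^1$ and $N-1$ copies of $M^\rho$. Both optimal policies are constructed as in Remark 1.

**The parameters.** Subtract the constant $\lambda/(2n)$ from the regularizer at every step, which changes no difference of losses. Uniform play then has no regularization cost, and it is optimal in both absorbing states. A deterministic step at $x_1,\dots,x_m$ costs $\gamma=1+\frac\lambda2(1-\frac1n)$ in total. Put

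$$
\theta=\frac{2\lambda}n\le1,\qquad q(\rho)=\gamma\sum_{k=1}^m\rho^k .
$$

Since $q(1)=\gamma m>1$, there is $\rho_0\in(0,1)$ with $q(\rho_0)=\theta$. Fix $N$ with $(N-1)(\rho_0/2)^m\ge\gamma m$, and let $\rho\in(\rho_0/2,\rho_0)$.

**The corridor.** We show by backward induction that both optimal policies play $a^\circ$ deterministically at $x_m,\dots,x_1$. Given that $x_t$ has been reached, the probability that the task is $M_j$ is $1/(1+(N-1)\rho^t)\le1/(\gamma m)$ for the full sample, and zero for the reduced sample.

After $a^\circ$, the expected cost of the later steps is therefore at most $q(\rho)+1\le2$. After any other action, it is $T-t\ge\lambda+2$. Moving mass $\epsilon>0$ away from $a^\circ$ thus costs at least $\lambda\epsilon$. It saves at most $\frac\lambda2(1-(1-\epsilon)^2)<\lambda\epsilon$ in regularization, which proves the claim.

**The first decision.** At $x_0$, strict convexity makes both policies uniform within each half of $A$. If $p$ is the mass on $A_1$, the loss in $M^\rho$ is, up to a constant,

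$$
(q(\rho)-\theta)\,p+\theta p^2 .
$$

Hence $\pi^{\backslash j,*}$ chooses $p'=(\theta-q(\rho))/(2\theta)\in(0,\frac12)$. For the full sample, $q(\rho)$ is replaced by $\bar q=q(\rho)+(\gamma m-q(\rho))/N$. As $\rho\uparrow\rho_0$, we have $N(\bar q-\theta)\to\gamma m-\theta>0$. For $\rho$ near $\rho_0$, the policy $\pi^*$ therefore chooses $p=0$, and $\Delta\ge(\bar q-\theta)p'$.

The two policies differ only at $x_0$, where each coordinate differs by $2p'/n$. There, $\sqrt n\,\|\pi^{\backslash j,*}-\pi^*\|_2=2p'$. The assumed upper bound reads $\Delta\le2K'p'/N$, so $K'\ge N(\bar q-\theta)/2$. Letting $\rho\uparrow\rho_0$ gives $K'\ge(\gamma m-\theta)/2$. Letting $n\to\infty$ then gives $K'\ge\frac12(1+\frac\lambda2)m$. ∎
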